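\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Disc}{Disc}

\title{\LARGE\bf Stretched-exponential convergence of a moment-SOS hierarchy with denominators for exit location of non-degenerate diffusions on compact semialgebraic sets}
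\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the expected exit value of a non-degenerate diffusion, with polynomial coefficients and polynomial payoff, from a compact semialgebraic set in $\R^n$, $n\geq 2$. On the unit ball, a moment-sum-of-squares hierarchy for this problem is known to converge super-polynomially. With polynomial test functions this already fails on a square. We show that dividing the test polynomials by a suitable positive polynomial restores fast convergence on every compact semialgebraic set, whatever its singularities. For large $\ell$, the error at level $\ell$ is at most $\exp(-\ell^\gamma)$, where $\gamma>0$ is small and depends only on $n$. The denominator depends on the set and on the level, but not on the diffusion, the payoff or the initial point. The proof pairs a rational approximation theorem for elliptic equations with an effective Positivstellensatz with a uniform denominator.
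\end{abstract}

\section{Introduction}

The moment-sum-of-squares (SoS) hierarchy \cite{lasserre} turns a linear problem over measures with polynomial data into a sequence of semidefinite programs (SDPs). Henrion, Junca and Velasco \cite{hjv} applied it to the location at which a diffusion leaves a semialgebraic set. At level $\ell$, one searches for a polynomial subsolution of a Dirichlet problem, together with certificates of degree $2\ell$ in the sense of Putinar \cite{putinar}.

Convergence rates are usually derived from effective Positivstellens\"atze. For static polynomial optimization the worst-case rates are polynomial in $1/\ell$, see \cite{baldi} and the optimal bounds announced in \cite{optimal}. For exit location, a polynomial rate was obtained in \cite{stl}. Schlosser and Tacchi \cite{st} then found that this problem can behave much better. On the unit ball, they combined specialized Positivstellens\"atze \cite{slot,bach} to obtain the rate $\cO(\ell^{-s})$ for every $s$. Their argument needs a value function that is smooth up to the boundary, and a Positivstellensatz made for the set at hand. A general semialgebraic set has corners, edges and cusps, and provides neither. Indeed, on a square, polynomial test functions cannot converge super-polynomially (Proposition~\ref{prop:square}).

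We prove that fast convergence can nevertheless be achieved on \emph{every} compact semialgebraic set $\bX\subset\R^n$, $n\geq2$. The only change to the hierarchy of \cite{hjv} is that the test polynomials at level $\ell$ are divided by a polynomial $q_\ell\geq1$, which is determined by $\ell$ and by the descriptions of $\bX$ and $\partial\bX$. For every polynomial diffusion that is non-degenerate on $\bX$, every polynomial payoff and every interior initial point, the error is then at most $\exp(-\ell^\gamma)$ for large $\ell$, with $\gamma=\gamma(n)>0$ (Theorem~\ref{thm:main}). We assume no regularity of the boundary and no constraint qualification.

There are two main ingredients. Theorem~\ref{thm:approx} approximates solutions of elliptic equations with a non-negative rational potential by rational functions, with degree polynomial in the logarithms of the inverse accuracy and of the size of the potential. Theorem~\ref{thm:psatz} is a Positivstellensatz of the same strength, in which one denominator serves all polynomials comparable to a given one.

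Approximation at such rates near singularities goes back to Newman \cite{newman}. For elliptic problems it is known for planar domains with corners and for three-dimensional polyhedra, through rational functions \cite{gopal} or through weighted analytic regularity and $hp$ finite elements \cite{babuska,cdn,ssw}. We are not aware of such a result for arbitrary semialgebraic singularities. Our proof uses complex deformation of the domain, a method from the theory of resonances \cite{hunziker,sz}. The deformations come from vector fields like those in Mostowski's Lipschitz stratifications \cite{mostowski}, which we construct with the finiteness principle of Fefferman and Shvartsman \cite{fs}. Our charts are an elementary relative of the analytic parametrizations of Yomdin \cite{yomdin} and Binyamini and Novikov \cite{bn}. Uniform denominators in positivity certificates were studied by Reznick \cite{reznick}.

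\section{Notation}

We write $\R[x]$ for the real polynomials in $x=(x_1,\dots,x_n)$, $\R_d[x]$ for those of degree at most $d$, and $\Sigma[x]$ for the sums of squares. The maximum norm is $|\cdot|$ and the Euclidean norm is $\|\cdot\|_2$. Distances to sets and open balls $B(x,s)$ are Euclidean. The closed unit ball is $\bB=\{b\geq0\}$, where $b(x)=1-\|x\|_2^2$. We set $\Delta_R^k:=\{y\in\CC^k:|y|\leq R\}$.

Let $D\geq2$. A polynomial has \emph{complexity} $D$ if its degree is at most $D$ and the absolute values of its coefficients sum to at most $e^D$. A finite set or tuple of polynomials has complexity $D$ if it has at most $D$ members, each of complexity $D$. The symbol $\poly(D)$ stands for a power of $D$ whose exponent depends only on $n$. Constants $c,C>0$ may depend on the fixed data of a statement, but never on $D$. All of these may change from line to line. We write $u\asymp v$ for $cv\leq u\leq Cv$.

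\section{Preliminaries}

\subsection{Semialgebraic sets and quadratic modules}

For a tuple $\vp=(p_1,\dots,p_k)$ of polynomials, let $\bX(\vp):=\{x\in\R^n:p_1(x)\geq0,\dots,p_k(x)\geq0\}$.

\begin{dfn}
The quadratic module $\cQ(\vp)$ consists of the polynomials $\sigma_0+\sum_i\sigma_ip_i$ with $\sigma_i\in\Sigma[x]$. We call $(\sigma_0,\dots,\sigma_k)$ a certificate. In the truncation $\cQ_\ell(\vp)$, every term has degree at most $2\ell$.
\end{dfn}

We abbreviate the tuple $(1+x_1,1-x_1,\dots,1+x_n,1-x_n)$ by $1\pm x$. Its entries lie in $\cQ_1(b)$, because $2(1\pm x_j)=(1\pm x_j)^2+\sum_{i\neq j}x_i^2+b$.

\begin{lem}\label{lem:cube}
Let $h\in\R[y]$ have complexity $D$ and satisfy $|h-h(0)|\leq h(0)$ on $\Delta^n_{2n}$. Then $h\in\cQ(1\pm y)$, with a certificate of complexity $\poly(D)$.
\end{lem}

\begin{proof}
Cauchy's estimates give $\sum_{\alpha\neq0}|h_\alpha|\leq h(0)\big((1-\frac1{2n})^{-n}-1\big)\leq h(0)$. Hence $h$ is a non-negative combination of $1$ and the polynomials $1\pm y^\alpha=\frac12(1\pm y^\alpha)^2+\frac12(1-y^{2\alpha})$. By telescoping, $1-y^{2\alpha}$ is a sum of terms $y^{2\beta}(1-y_j^2)$. Finally, $2(1-y_j^2)=(1+y_j)^2(1-y_j)+(1-y_j)^2(1+y_j)$.
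\end{proof}

We use the elementary dimension theory of semialgebraic sets and the following standard facts, see \cite{bcr} for the first two and \cite{yc} for the third.
\begin{enumerate}
\item[(S1)] A closed semialgebraic set is a finite union of sets $\bX(\vp)$.
\item[(S2)] A positive semialgebraic function of $t>0$ is at least $t^C$ for small $t$. If it tends to $0$ with $t$, it is at most $t^c$ for small $t$.
\item[(S3)] For sets of dimension at most $j$ in a semialgebraic family of subsets of $\R^k$, the part of the $t$-neighborhood inside a ball of radius $s\geq t$ has volume at most $Ct^{k-j}s^j$.
\end{enumerate}

\subsection{Rational step functions}

Following Newman \cite{newman}, for an integer $K\geq2$ we set
\[
N_K(t):=\prod_{j=-K}^K(t+e^j)^K,\qquad H_K(t):=\frac{N_K(t)^2}{N_K(t)^2+N_K(-t)^2}.
\]
Numerator and denominator are sums of squares of complexity $\poly(K)$, and the denominator is at least $N_K(0)^2=1$. We have $0\leq H_K\leq1$ and $H_K(t)+H_K(-t)=1$. If $e^{-K}\leq t\leq e^K$, one of the ratios $|t-e^j|/(t+e^j)$ is below $1/4$ and none exceeds $1$. Therefore
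\begin{equation}\label{eq:step}
H_K(-t)\leq e^{-K}\quad\text{for } e^{-K}\leq t\leq e^K.
\end{equation}
Since $|t|\leq e^{-K}(1+t^2)$ for $|t|\notin[e^{-K},e^K]$, it follows that
\begin{equation}\label{eq:step2}
tH_K(t)+e^{-K}(1+t^2)\geq0\quad\text{for all }t\in\R.
\end{equation}

\begin{lem}\label{lem:cutoff}
Let $Y\subset\bB$ be non-empty, compact and semialgebraic. For small $r>0$ there is a rational function $\varphi_{Y,r}:\R^n\to[0,1]$ such that, for $x\in2\bB$,
\[
\varphi_{Y,r}(x)\geq1-r^5\ \text{ if }\dist(x,Y)\leq r,\qquad \varphi_{Y,r}(x)\leq r^5\ \text{ if }\dist(x,Y)\geq2r .
\]
Its numerator and denominator have complexity $\poly(\log\frac1r)$, and the denominator is a sum of squares that is at least $1$.
\end{lem}

\begin{proof}
By (S1), there are polynomials $h_{ij}$ such that $\dist(x,Y)\leq r$ if and only if $\max_j\min_ih_{ij}(x,r)\geq0$. By compactness and (S2), this maximum is at most $-r^C$ when $x\in2\bB$ and $\dist(x,Y)\geq2r$. With $K=\lceil\log^2r\rceil$, the function $1-\prod_j\big(1-\prod_iH_K(h_{ij}(x,r)+e^{-K})\big)$ has the required properties by \eqref{eq:step}.
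\end{proof}

\subsection{Lipschitz selections}

\begin{thm}[Fefferman and Shvartsman \cite{fs}]\label{thm:fs}
Let $M$ be a metric space and, for $z\in M$, let $\mathcal K(z)\subset\R^k$ be non-empty, compact and convex. Suppose that every subset of $M$ with at most $2^k$ points carries a $\theta$-Lipschitz map $\xi$ with $\xi(z)\in\mathcal K(z)$. Then $M$ carries a $C_k\theta$-Lipschitz map $\xi$ with $\xi(z)\in\mathcal K(z)$, where $C_k$ depends only on $k$.
\end{thm}

\section{Exit location estimation}

Let $n\geq2$. We consider the stochastic differential equation
\[
dX_t=\mathbf f(X_t)\,dt+\mathrm G(X_t)\,dW_t,\qquad X_0=x_0,
\]
driven by a Brownian motion $W_t$, with $x_0$ in the interior of a set $\bX$. Let $\tau$ be the first time at which $X_t\in\partial\bX$. For a payoff $g$, we want to compute
\[
v^\star(x_0):=\mathbb E\big(g(X_\tau)\big).
\]

\begin{asm}\label{asm}\leavevmode
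\begin{enumerate}
\item[\bf 1.1] The payoff $g$ and the entries of $\mathbf f$ and $\mathrm G$ are polynomials.
\item[\bf 1.2] The matrix $\mathrm A=(a_{ij}):=\frac12\mathrm G\mathrm G^\top$ is positive definite on $\bX$.
\item[\bf 1.3] The sets $\bX=\bigcup_i\bX(\vp_i)$ and $\partial\bX=\bigcup_j\bX(\vh_j)$ are given as finite unions of non-empty sets, and each tuple $\vp_i$, $\vh_j$ contains $b$.
\end{enumerate}
\end{asm}

\begin{rem}
By (S1), every non-empty compact semialgebraic set satisfies Assumption~\ref{asm}.3 after rescaling. The constraint $b\geq0$ is the usual redundant ball constraint.
\end{rem}

The negative of the generator of the process is
\begin{equation}\label{eq:L}
\cL v:=-\sum_{i,j}a_{ij}\,\partial_i\partial_jv-\mathbf f\cdot\nabla v .
\end{equation}
Non-degeneracy gives $\mathbb E(\tau)<\infty$. For $v$ smooth near $\bX$, Dynkin's formula reads
\begin{equation}\label{eq:gap}
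v^\star(x_0)-v(x_0)=\mathbb E\big((g-v)(X_\tau)\big)-\mathbb E\int_0^\tau\cL v(X_t)\,dt .
\end{equation}
Thus $v(x_0)\leq v^\star(x_0)$ for every \emph{subsolution}, that is, whenever
\begin{equation}\label{eq:sub}
\cL v\leq0\ \text{ on }\bX,\qquad v\leq g\ \text{ on }\partial\bX .
\end{equation}
The hierarchies of \cite{hjv,st} maximize $v(x_0)$ over polynomials $v$ for which \eqref{eq:sub} has an SoS certificate. At a corner, the polynomials themselves are the obstacle, whichever certificate is used.

\begin{prop}\label{prop:square}
Let $\bX=[-\frac12,\frac12]^2$, $\cL=-\partial_1^2-\partial_2^2$ and $g=\|x\|_2^2$. No sequence of subsolutions $v_\ell\in\R_{2\ell}[x]$ satisfies $v^\star(x_0)-v_\ell(x_0)\in\cO(\ell^{-13})$.
\end{prop}

\begin{proof}
The Green function with pole $x_0$ dominates a multiple of $\cos(\pi x_1)\cos(\pi x_2)$. So it is at least $c\dist(\cdot,\partial\bX)^2$, and the density of the law of $X_\tau$ is at least $c$ times the distance to the corners. By Markov's inequality, a non-negative polynomial of degree $2\ell$ on a square or a segment exceeds half its maximum on a square or segment of side $c\ell^{-2}$. If the sequence existed, \eqref{eq:gap} would therefore give $|\cL v_\ell|\leq C\ell^{-5}$ on $\bX$ and $|g-v_\ell|\leq C\ell^{-5}$ on $\partial\bX$. Hence $|v^\star-v_\ell|\leq C\ell^{-5}$ on $\bX$. By Markov's inequality again, $v_{2^k}$ would converge to $v^\star$ in $C^2(\bX)$. At a corner, the boundary values would then force $\partial_1^2v^\star=\partial_2^2v^\star=2$, although $v^\star$ is harmonic.
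\end{proof}

\section{A Positivstellensatz with a uniform denominator}

We first cover the cube by few charts on which given polynomials are almost constant. These charts will be used both for certificates and for approximation.

\subsection{Adapted charts}

\begin{dfn}
A holomorphic map $\psi:\Delta_R^k\to\Delta_4^N$ is \emph{adapted} to a set $\cP$ of polynomials in $N$ variables if
\begin{equation}\label{eq:adapted}
|P(\psi(y))-P(\psi(0))|\leq\tfrac12\big(|P(\psi(0))|+1\big)\quad\text{for all }P\in\cP,\ y\in\Delta_R^k .
\end{equation}
\end{dfn}

By the Schwarz lemma, the factor $\frac12$ then improves to $\frac{|y|}{2R}$. In particular, the composition of $\psi$ with any holomorphic map into $\Delta^k_{R/4}$ is again adapted to $\cP$.

The next lemma eliminates one variable. The number $N$ of variables $(x',t)$ will always be bounded in terms of $n$. For a function $\lambda$ we write $\delta\lambda:=\lambda-\lambda(0)$.

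\begin{lem}\label{lem:roots}
Let $\cP\subset\R[x',t]$ have complexity $D$. There are a set $\cP'\subset\R[x']$ of complexity $\poly(D)$ and numbers $A=\poly(D)$, $\eta=e^{-\poly(D)}$ with the following property. For every $\psi:\Delta_R^k\to\Delta_4^{N-1}$ adapted to $\cP'$, there are at most $A$ holomorphic functions $\lambda_0=0,\lambda_1,\lambda_2,\dots$ on $\Delta_R^k$ such that:
\begin{enumerate}
\item[(a)] For $|y|\leq R/A$ and all $i,j$, we have $|\delta\lambda_i(y)-\delta\lambda_j(y)|\leq\frac{A|y|}{R}|\lambda_i(0)-\lambda_j(0)|$.
\item[(b)] Let $y\in\Delta_R^k$ and $t,t_0\in\CC$ with $|t_0|\leq3$. If
\[
|t-t_0-\delta\lambda_j(y)|\leq\big(|t_0-\lambda_j(0)|+\eta\big)/A\quad\text{for all }j,
\]
then $|t|\leq4$ and $|P(\psi(y),t)-P(\psi(0),t_0)|\leq\frac12(|P(\psi(0),t_0)|+1)$ for all $P\in\cP$.
\item[(c)] If $\psi$ is real on real points, then each function $y\mapsto\overline{\lambda_j(\bar y)}$ is one of the $\lambda_i$.
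\end{enumerate}
\end{lem}

\begin{proof}
Write $\cP=\{P_1,\dots,P_M\}$ with $M\geq1$. Put $d:=\lceil D\rceil+2$, $E:=M(Md+1)$ and $\Lambda:=5\cdot4^d+ME+2$. With a parameter $\kappa$, let
\[
G_i:=t^d+i\kappa+\Lambda P_i(x',t)\quad(i=1,\dots,M),\qquad G:=t\,G_1\cdots G_M .
\]
These polynomials are monic in $t$. Rescaling $t$ by $\kappa^{1/d}$ and letting $\kappa\to\infty$ shows that the discriminant $\Disc_tG$ has degree $E$ in $\kappa$. Its leading coefficient is the discriminant of $t\prod_{i}(t^d+i)$, a non-zero integer. Taking the $E$-th finite difference, we see that for every complex $x'$ some $\kappa\in\{0,\dots,E\}$ satisfies $|\Disc_tG|\geq E!/2^E\geq2$. Let $\cP'$ consist of these $E+1$ discriminants.

Given $\psi$, choose such a $\kappa$ for $x'=\psi(0)$. By \eqref{eq:adapted}, the discriminant has no zero along $\psi$. Hence the roots $\lambda_j(y)$ of $G(\psi(y),\cdot)$ are distinct and holomorphic on the polydisc, and (c) is clear. The roots are bounded by $e^{\poly(D)}$. The lower bound on the discriminant then gives $|\lambda_i(0)-\lambda_j(0)|\geq e^{-\poly(D)}$ for $i\neq j$. So the logarithm of $(\lambda_i-\lambda_j)/(\lambda_i(0)-\lambda_j(0))$ is holomorphic, vanishes at $0$, and has real part at most $\poly(D)$. The Borel--Carath\'eodory inequality yields (a) for some $A=\poly(D)$, which we take at least $4Md$.

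In (b), the case $j=0$ gives $|t|\leq4$. Each $G_i$ is a product of $d$ factors $t-\lambda_j$. In passing from $(\psi(0),t_0)$ to $(\psi(y),t)$, it therefore changes by at most
\[
\big((1+1/A)^d-1\big)|G_i(\psi(0),t_0)|+\eta\, e^{\poly(D)}\leq\tfrac12|G_i(\psi(0),t_0)|+1
\]
for a suitable $\eta$. Thus $\Lambda P_i$ changes by at most $\frac12(\Lambda|P_i(\psi(0),t_0)|+4^d+ME)+1+2\cdot4^d$, which is the claim.
\end{proof}

A \emph{decision tree} is a finite binary tree in which the two edges leaving an inner node are labeled $u$ and $-u$, for some $u\in\R[x]$. For a leaf $\nu$, let $\vu_\nu$ be the tuple of labels on the path to $\nu$. The sets $\bX(\vu_\nu)$ cover $\R^n$.

\begin{prop}\label{prop:atlas}
Let $\cP\subset\R[x]$ have complexity $D\geq2n$. There is a decision tree with $\poly(D)$ nodes and, for each leaf $\nu$, a real polynomial automorphism $\psi_\nu$ of $\CC^n$ with inverse $y_\nu$, such that:
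\begin{enumerate}
\item[(i)] $\psi_\nu$ maps $\Delta_D^n$ into $\Delta_4^n$ and is adapted to $\cP$ there;
\item[(ii)] the entries of $1\pm y_\nu$ belong to $\cQ(\vu_\nu,1\pm x)$.
\end{enumerate}
The labels, the maps $\psi_\nu,y_\nu$ and the certificates have complexity $\poly(D)$. In particular, the sets $\psi_\nu([-1,1]^n)$ cover $[-1,1]^n$.
\end{prop}

\begin{proof}
We use induction on the number of variables, the case of no variables being trivial. Take $\cP',A,\eta$ from Lemma~\ref{lem:roots} with $t=x_n$, and put $\kappa:=1/(8AD)$. Apply the induction hypothesis to $\cP'$, with $D$ replaced by some $R=\poly(D)$, $R\geq2AD/\kappa$. Fix a leaf, with chart $\psi'$, coordinates $y'$ and functions $\lambda_j$. We subdivide above this leaf.

Let $r(t):=\eta+\min_j|t-\lambda_j(0)|$. Starting from $t_0:=-2$, set $r_k:=r(t_k)$ and $t_{k+1}:=t_k+\kappa r_k$. Stop at the first index $L$ with $t_L\geq2$. Since $\lambda_0=0$, we have $t_L\leq3$. Since $r$ is $1$-Lipschitz,
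\[
L\leq\frac2\kappa\int_{-2}^3\frac{dt}{r(t)}\leq\poly(D).
\]

For each $k$, take a root $\lambda_i$ with $\lambda_i(0)$ nearest to $t_k$. Its conjugate $\lambda_{i'}$ from (c) is equally near. Let $\mu_k:=\frac12(\delta\lambda_i+\delta\lambda_{i'})$, which is real on real points. By (a),
\[
|\mu_k-\delta\lambda_j|\leq2\kappa|t_k-\lambda_j(0)|\quad\text{on }\Delta^{n-1}_{2D},\text{ for all }j.
\]
In particular $|\mu_k|\leq1$ there, so a Taylor polynomial of degree $\poly(D)$ approximates $\mu_k$ within $\kappa\eta$ on $\Delta_D^{n-1}$. Adding $t_k$ to it gives a real polynomial $\theta_k$ with $\theta_k(0)=t_k$ and
\begin{equation}\label{eq:wall}
|\delta\theta_k-\delta\lambda_j|\leq2\kappa\big(|t_k-\lambda_j(0)|+\eta\big)\quad\text{on }\Delta_D^{n-1},\text{ for all }j.
\end{equation}
For $0\leq k<L$, define the chart
\[
\psi(y',y_n):=\big(\psi'(y'),\ \theta_k(y')+6\kappa r_ky_n\big).
\]
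It is a triangular automorphism. As $r_k\geq\eta$, it and its inverse have complexity $\poly(D)$. Since $2\kappa+6\kappa D\leq1/A$, property (i) follows from \eqref{eq:wall} and (b).

Extend the tree by testing the signs of $x_n-\theta_1(y'),\dots,x_n-\theta_{L-1}(y')$ in this order, stopping at the first negative answer. This creates $L$ leaves, and we attach the $k$-th chart to the $k$-th leaf. On its path we find $x_n-\theta_k$ (if $k>0$) and $\theta_{k+1}-x_n$ (if $k<L-1$).

Apply \eqref{eq:wall} to $k$ and $k+1$, with the root nearest to $t_k$. This gives $|\delta\theta_{k+1}-\delta\theta_k|\leq5\kappa r_k$. The case $j=0$ gives $|\delta\theta_k|\leq1$. By Lemma~\ref{lem:cube}, the polynomials
\[
h_k:=6\kappa r_k-(\theta_{k+1}-\theta_k),\qquad -1-\theta_0,\qquad\theta_L-1
\]
belong to $\cQ(1\pm y')$. The last two, together with $1\pm x_n$, certify the missing inequalities $x_n-\theta_0\geq0$ and $\theta_L-x_n\geq0$. Now (ii) follows from the induction hypothesis and
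\[
1+y_n=1+\frac{x_n-\theta_k}{6\kappa r_k},\qquad 1-y_n=\frac{(\theta_{k+1}-x_n)+h_k}{6\kappa r_k}.\qedhere
\]
\end{proof}

\subsection{The Positivstellensatz}

\begin{thm}\label{thm:psatz}
Let $\vp$ contain $b$, let $\bX(\vp)\neq\emptyset$, and let $D$ be large enough in terms of $\vp$. Let $\hat f\in\R[x]$ have complexity $D$ and satisfy $\hat f\geq1$ on $\bX(\vp)$. Then there is $m\in\Sigma[x]$ of degree $\poly(D)$, with $m\geq1$ on $\R^n$, such that
\[
mf\in\cQ_{\poly(D)}(\vp)
\]
for every $f\in\R[x]$ of complexity $D$ with $\hat f\leq f\leq D\hat f$ on $\bX(\vp)$.
\end{thm}

The ratio of the maximum to the minimum of $f$ on $\bX(\vp)$ may be exponential in $D$. The degree is polylogarithmic in such a ratio.

\begin{proof}
Put $\rho:=e^{-D^2}$ and $R:=D^3$. Apply Proposition~\ref{prop:atlas}, with $R$ in place of $D$, to the set consisting of $\hat f$ and the polynomials $p_i/\rho$. We first show that for every leaf $\nu$,
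\begin{equation}\label{eq:local}
f-\tfrac14\in\cQ(\vu_\nu,\vp),\quad\text{with a certificate of complexity }\poly(D).
\end{equation}
Write $\psi=\psi_\nu$ and $x_c=\psi(0)$. Note that $|f|\leq e^{3D}$ on $\Delta_4^n$.

Suppose that $p_i(x_c)\leq-3\rho$ for some $i$. Then $|p_i\circ\psi-p_i(x_c)|\leq\frac23|p_i(x_c)|$ on $\Delta_R^n$. Hence Lemma~\ref{lem:cube} applies to $(f-\frac14-4e^{3D}p_i/\rho)\circ\psi$, and (ii) gives \eqref{eq:local}.

Otherwise, $p_i\circ\psi\geq-5\rho$ on $[-R,R]^n$ for all $i$. By (S2), the image of this cube lies within $\rho^c$ of $\bX(\vp)$. The gradients of $f$ and $\hat f$ are at most $e^{CD}$ on $[-4,4]^n$. For large $D$, we thus have $f,\hat f\geq\frac12$ and $\hat f/2\leq f\leq2D\hat f$ on the image. Adaptedness gives $\hat f\circ\psi\leq3\hat f(x_c)$, so
\[
0<f\circ\psi\leq12Df(x_c)\quad\text{on }[-R,R]^n .
\]
We extend this bound to a non-real point $y$ with $|y|\leq cR/D$. Consider $t\mapsto f\circ\psi(\operatorname{Re}y+t\operatorname{Im}y/|\operatorname{Im}y|)$ on the upper half-disc of radius $R/2$. At $t=\mathrm i|\operatorname{Im}y|$, the harmonic measure of the arc is at most $C|y|/R$. For small $c$, the two-constants theorem gives $|f\circ\psi(y)|\leq24Df(x_c)$. By the Schwarz lemma, on $\Delta_{2n}^n$,
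\[
|f\circ\psi-f(x_c)|\leq C\,\frac{D^2}{R}f(x_c)\leq\tfrac12f(x_c)\leq f(x_c)-\tfrac14 .
\]
Again Lemma~\ref{lem:cube} and (ii) give \eqref{eq:local}.

It remains to glue the certificates. Let $m$ be the product of the denominators of $H_K(u)$, with one factor for each inner node and its labels $\pm u$. Let $\chi_\nu:=\prod_{u\in\vu_\nu}H_K(u)$. Then $\sum_\nu\chi_\nu=1$ and $m\chi_\nu\in\Sigma[x]$. For $u\in\vu_\nu$, write $\chi_\nu=H_K(u)\chi'$. Then
\[
m\big(\chi_\nu u+e^{-K}(1+u^2)\big)=m\chi'\big(uH_K(u)+e^{-K}(1+u^2)\big)+m(1-\chi')e^{-K}(1+u^2)
\]
is a sum of squares. For the first term this follows from \eqref{eq:step2}, since non-negative univariate polynomials are sums of squares. For the second, expand $1-\chi'$ as a telescoping sum and use $1-H_K(t)=H_K(-t)$.

Let $\sigma_{\nu,u}$ be the multiplier of $u$ in \eqref{eq:local}. Multiplying \eqref{eq:local} by $m\chi_\nu$ and summing over $\nu$, we obtain
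\[
m\big(f-\tfrac14+e^{-K}T\big)\in\cQ(\vp),\qquad T:=\sum_\nu\sum_{u\in\vu_\nu}\sigma_{\nu,u}(1+u^2).
\]
The polynomial $T$ does not depend on $K$ and has complexity $\poly(D)$. For some $K=\poly(D)$ independent of $f$, Lemma~\ref{lem:cube} gives $\frac14-e^{-K}T\in\cQ(1\pm x)\subset\cQ(\vp)$. Multiplying by $m$ and adding yields $mf\in\cQ(\vp)$. All degrees involved are $\poly(D)$.
\end{proof}

\section{Rational approximation for elliptic equations}

Let $\cL$ be an operator \eqref{eq:L} with polynomial coefficients. An open set $U$ is \emph{admissible} if it has smooth boundary, $\bX\subset U$, $\overline U\subset B(0,2)$, and $\mathrm A$ is positive definite on $\overline U$. Admissible sets exist under Assumption~\ref{asm}. Later we will replace the boundary condition on $\partial\bX$ by a large potential on $U$, and apply the following theorem.

\begin{thm}\label{thm:approx}
Let $\bX\subset\bB$ be non-empty and compact. Let $P_0,P_1\in\R[x]$ have complexity $D\geq2n$, with $P_0\geq1$ and $P_1\geq0$ on $\R^n$. There is a polynomial $q\geq1$ of complexity $\poly(D)$, depending only on $\bX,P_0,P_1,D$, with the following property.

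Let $U$ be admissible for $\cL$, and assume that $D$ is large enough in terms of $\bX,\cL,U$. Let $V\in\{0,P_1/P_0\}$, let $P\in\R[x]$ have complexity $D$, and let $w$ solve
\begin{equation}\label{eq:pde}
(\cL+V)w=P/P_0\ \text{ in }U,\qquad w=0\ \text{ on }\partial U .
\end{equation}
Then there is $P_w\in\R[x]$ of complexity $\poly(D)$ such that $w-P_w/q$ and its partial derivatives up to order two are at most $e^{-D}$ in absolute value on $\bX$.
\end{thm}

The potential may vary at scale $e^{-D}$, so isotropic estimates would require exponentially many charts. We show instead that $w$ is analytic on the long, thin charts of Proposition~\ref{prop:atlas}. To this end we extend a motion along a chart to a Lipschitz motion of the whole space that hardly changes the potential.

\begin{prop}\label{prop:field}
Let $\cP\subset\R[x]$ have complexity $D$. There are a set $\cP^\sharp\subset\R[x]$ of complexity $\poly(D)$ and a number $A^\sharp=\poly(D)$ with the following property. Let $\phi:\Delta^1_R\to\Delta_4^n$ be adapted to $\cP^\sharp$, with $|\phi(0)|\leq3$. Then there is a smooth map $\xi:\Delta_3^n\to\CC^n$ with $\xi(\phi(0))=\phi'(0)$ such that, for $\theta=A^\sharp/R$,
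\begin{equation}\label{eq:field}
|\xi|+|\nabla\xi|\leq\theta,\qquad|dP(z)\,\xi(z)|\leq\theta\big(|P(z)|+1\big)\quad\text{for all }P\in\cP,\ z\in\Delta_3^n .
\end{equation}
Here $\nabla$ is the real derivative, and $\xi$ need not be holomorphic.
\end{prop}

\begin{proof}
In the setting of Lemma~\ref{lem:roots}, a disc adapted to $\cP'$ lifts through any $t_0$ with $|t_0|\leq3$. Indeed, let $\lambda_i(0)$ be nearest to $t_0$ and set $t:=t_0+\delta\lambda_i$. Since $|\lambda_i(0)-\lambda_j(0)|\leq2|t_0-\lambda_j(0)|$, properties (a) and (b) show that the lifted disc is adapted to $\cP$ once its radius is divided by $2A^2$.

Let $k:=4^n$ and $\rho:=e^{-CD}$, with $C$ large in terms of $n$. In the variables $z_0,\dots,z_k\in\CC^n$, consider the polynomials $P(z_i)$, $P\in\cP$, and the coordinates of $(z_i-z_j)/\rho$. Eliminate the coordinates of $z_1,\dots,z_k$ by $nk$ applications of Lemma~\ref{lem:roots}, and call the result $\cP^\sharp$.

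Put $z_0:=\phi(0)$. Given any $z_1,\dots,z_k\in\Delta_3^n$, we can lift $\phi$, one coordinate at a time, to an adapted disc of radius $R/\poly(D)$ centered at $(z_0,\dots,z_k)$. By Cauchy's estimate, its velocity $(\xi_0,\dots,\xi_k)$ at the center satisfies $\xi_0=\phi'(0)$ and
\begin{equation}\label{eq:finite}
|\xi_i|\leq\theta_0,\qquad|dP(z_i)\xi_i|\leq\theta_0(|P(z_i)|+1),\qquad|\xi_i-\xi_j|\leq\theta_0(|z_i-z_j|+\rho),
\end{equation}
with $\theta_0=\poly(D)/R$.

Let $M$ be a maximal $\rho$-separated subset of $\Delta_3^n$ containing $z_0$. Let $\mathcal K(z_0):=\{\phi'(0)\}$. For the other $z\in M$, let $\mathcal K(z)\subset\CC^n=\R^{2n}$ be the compact convex set defined by the first two conditions in \eqref{eq:finite}. Any $k=2^{2n}$ points of $M$ carry a $2\theta_0$-Lipschitz selection. By Theorem~\ref{thm:fs}, all of $M$ carries a $C\theta_0$-Lipschitz selection.

Average this selection with a smooth partition of unity subordinate to the polydiscs of radius $2\rho$ around the points of $M$, with gradients at most $C/\rho$. The result $\xi$ satisfies $|\xi|+|\nabla\xi|\leq C\theta_0$. Add a constant vector of size at most $C\theta_0\rho$ to restore $\xi(z_0)=\phi'(0)$. By the choice of $\rho$, the first and second derivatives of each $P\in\cP$ are at most $1/\rho$ on $\Delta_4^n$. Hence $|dP\,\xi|\leq C\theta_0(|P|+1)$ on $\Delta_3^n$.
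\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
\emph{Step 1: the denominator.} Take $\cP^\sharp$ and $A^\sharp$ for $\cP=\{P_0,P_1\}$. Proposition~\ref{prop:atlas} gives charts $\psi_\nu$ adapted to $\cP^\sharp$ on $\Delta_R^n$, for some $R=\poly(D)$ with $R\geq DA^\sharp$. Keep those for which $\psi_\nu([-1,1]^n)$ meets $\bX$. Write $\|y\|:=\|y\|_2/\sqrt n$. For an integer $K=\poly(D)$ chosen in Step 5, set
\begin{equation}\label{eq:shepard}
q:=\sum_\nu\prod_{\nu'\neq\nu}(1+\|y_{\nu'}\|^2)^K,\qquad\chi_\nu:=\frac{(1+\|y_\nu\|^2)^{-K}}{\sum_{\nu'}(1+\|y_{\nu'}\|^2)^{-K}} .
\end{equation}
The $\chi_\nu$ form a partition of unity of Shepard type \cite{shepard}, and each $q\chi_\nu$ is a polynomial. In Steps 2--4 we prove, for each retained chart $\psi$, that
\begin{equation}\label{eq:claim}
w\circ\psi\text{ extends holomorphically to }\{y\in\CC^n:\|y\|<8\}\text{ and is bounded there by }e^{\poly(D)}.
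\end{equation}

\emph{Step 2: deformation of $U$.} Fix $y$ with $\|y\|<8$. Let $x_c:=\psi(0)$ and $z(t):=\psi(ty)$ for $t\in[0,1]$. By the Schwarz lemma, this path stays within $C/D$ of $\bX$. For each $t_0$, the disc $\lambda\mapsto\psi((t_0+\lambda)y)$ is adapted to $\cP^\sharp$ on the radius $cR$. Proposition~\ref{prop:field} gives a field $\xi$ with $\xi(z(t_0))=z'(t_0)$ that satisfies \eqref{eq:field} with $\theta=C/D$. For $t$ near $t_0$, the field $\xi+z'(t)-\xi(z(t))$ satisfies \eqref{eq:field} with $2\theta$. These conditions are convex. A partition of unity in $t$ therefore gives a smooth family $\xi_t$ that satisfies them, with $\xi_t(z(t))=z'(t)$.

Fix a smooth function $\omega$ with compact support in $U$ and equal to $1$ near $\bX$. Let $\Phi_t:\overline U\to\CC^n$ be the restriction of the flow of $\omega(\operatorname{Re}z)\xi_t(z)$. For large $D$ we have $\Phi_t(x_c)=z(t)$. For $s\in\CC^n$ with $|s|<\eta:=e^{-\poly(D)}$, put $\Phi:=\Phi_t+s\,\omega$. Then $\Phi$ is the identity near $\partial U$. Gr\"onwall's lemma and \eqref{eq:field} give
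\[
\|\Phi-\mathrm{id}\|_{C^1(\overline U)}\leq\frac CD,\qquad|P_i\circ\Phi-P_i|\leq\frac CD(P_i+1)\quad(i=0,1).
\]
Since $P_0\geq1$, it follows that $|P_0\circ\Phi|\geq\frac12$ and
\begin{equation}\label{eq:V}
|V\circ\Phi-V|\leq\frac CD(V+1)\quad\text{on }U .
\end{equation}

\emph{Step 3: the deformed equation.} Let $\Phi'$ be the complex $n\times n$ Jacobian matrix of $\Phi$, let $J:=\det\Phi'$, and let $Z_i:=\sum_k(\Phi'^{-1})_{ki}\,\partial_k$. Write $\cL=-\sum\partial_i\,a_{ij}\,\partial_j+\sum\beta_j\partial_j$ with polynomials $\beta_j$. We consider
\begin{equation}\label{eq:deformed}
\Big(-\sum_{i,j}Z_i\,(a_{ij}\circ\Phi)\,Z_j+\sum_j(\beta_j\circ\Phi)Z_j+V\circ\Phi\Big)\tilde w=\frac{P}{P_0}\circ\Phi,\qquad\tilde w\in H^1_0(U).
\end{equation}
Let $\mu$ solve the adjoint equation $\cL^*\mu=1$, with zero boundary values, on a slightly larger admissible set. It is smooth and positive on $\overline U$, being an integral of the Green function. For complex $u\in C_c^\infty(U)$,
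\[
\operatorname{Re}\int\big((\cL+V)u\big)\bar u\,\mu=\int\Big(\mu\,\mathrm A\nabla u\cdot\nabla\bar u+\big(\tfrac12+\mu V\big)|u|^2\Big)\geq c\|u\|_V^2,
\]
where $\|u\|_V^2:=\int\big(\|\nabla u\|_2^2+(1+V)|u|^2\big)$.

Test \eqref{eq:deformed} against $J\mu\bar u$. By the Piola identity, $\int J\,Z_ih=0$ for compactly supported $h$. After one integration by parts, the resulting sesquilinear form thus involves only first derivatives of $\Phi$. By Step 2, it differs from the form for $\Phi=\mathrm{id}$ by at most $\frac CD\|\tilde w\|_V\|u\|_V$. So it is coercive for large $D$. By the Lax--Milgram theorem, \eqref{eq:deformed} is uniquely solvable for any right-hand side, and
\begin{equation}\label{eq:L2}
\|\tilde w\|_{L^2(U)}\leq Ce^{3D}.
\end{equation}
By elliptic regularity, the operator in \eqref{eq:deformed} is an isomorphism from $H^{k+2}\cap H_0^1$ onto $H^k$ for every $k$. It depends smoothly on $(t,s)$ and holomorphically on $s$. Hence $\tilde w(t,s,x)$ is smooth, and holomorphic in $s$. Moreover $\tilde w(0,0,\cdot)=w$.

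\emph{Step 4: analytic continuation.} Let $\sigma$ be one of the real parameters $t,\operatorname{Re}s_1,\dots,\operatorname{Re}s_n$. On the space of the variables $(\sigma,x)$, the vector fields
\[
T:=\partial_\sigma-\sum_i(\partial_\sigma\Phi_i)Z_i,\qquad Z_1,\dots,Z_n
\]
form the frame dual to the exact forms $d\sigma,d\Phi_1,\dots,d\Phi_n$. They therefore commute, and $T(h\circ\Phi)=0$ for holomorphic $h$. So $T\tilde w$ solves the homogeneous version of \eqref{eq:deformed}. It vanishes on $\partial U$, where $T=\partial_\sigma$. By uniqueness, $T\tilde w=0$.

For $x$ near $\bX$, where $\omega=1$, this says that $\partial_{s_i}\tilde w=Z_i\tilde w$ and $\partial_t\tilde w=\sum_i(\partial_t\Phi_i)Z_i\tilde w$. Also $\partial_k\tilde w=\sum_i(\partial_k\Phi_i)Z_i\tilde w$ by the definition of $Z_i$. Consequently, for fixed $z\in\CC^n$,
\begin{equation}\label{eq:const}
\tilde w\big(t,z-\Phi_t(x),x\big)\text{ is locally constant in }(t,x)
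\end{equation}
wherever $|z-\Phi_t(x)|<\eta$ and $x$ is near $\bX$.

Define $w_t(z):=\tilde w(t,z-z(t),x_c)$, which is holomorphic for $|z-z(t)|<\eta$. By \eqref{eq:const}, $w_0$ agrees with $w$ at real points near $x_c$, and the $w_t$ form an analytic continuation of $w_0$ along the path $z(t)$. Furthermore, $w_t(z(t))=\tilde w(t,z(t)-\Phi_t(x),x)$ for $|x-x_c|\leq\eta/4$. The mean value inequality in $s$ gives, for each such $x$,
\[
|w_t(z(t))|^2\leq C\eta^{-2n}\int_{|s|<\eta}|\tilde w(t,s,x)|^2\,ds .
\]
Averaging over $x$ and using \eqref{eq:L2}, we get $|w_t(z(t))|\leq C\eta^{-n/2}e^{3D}$.

Thus the germ of $w\circ\psi$ at $0$ continues, with this bound, along every ray of the ball $\|y\|<8$. It therefore extends holomorphically to the ball. The extension agrees with $w\circ\psi$ at real points, because $w$ is real analytic in $U$. This proves \eqref{eq:claim}.

\emph{Step 5: gluing.} Let $T_\nu$ be the Taylor polynomial of $w\circ\psi_\nu$ at $0$ of total degree $K$, and set $P_w:=q\sum_\nu\chi_\nu\,(T_\nu\circ y_\nu)$. Then
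\[
w-P_w/q=\sum_\nu\chi_\nu\,(w-T_\nu\circ y_\nu).
\]
Every $x\in\bX$ has $\|y_\nu(x)\|\leq1$ for some $\nu$. Hence $\chi_\nu\leq\big(2/(1+\|y_\nu\|^2)\big)^K$ on $\bX$ for all $\nu$. On $\bX$, the functions $y_\nu$ and $w$ and their derivatives up to order two are at most $e^{\poly(D)}$, by \eqref{eq:claim} in the case of $w$. Those of $\chi_\nu$ are at most $K^2e^{\poly(D)}\chi_\nu$. Here and below, $\poly(D)$ does not depend on the choice of $K$.

The homogeneous part of degree $k$ of $w\circ\psi_\nu$ is at most $e^{\poly(D)}(\|y\|/8)^k$. Where $\|y_\nu\|\leq2$, the difference $w-T_\nu\circ y_\nu$ and its derivatives up to order two are therefore at most $e^{\poly(D)}2^{-K}$. Where $\|y_\nu\|\geq2$, they are at most $e^{\poly(D)}(\|y_\nu\|/2)^K$, and
\[
\chi_\nu\,(\|y_\nu\|/2)^K\leq\Big(\frac{\|y_\nu\|}{1+\|y_\nu\|^2}\Big)^K\leq2^{-K}.
\]
The total error is at most $K^2e^{\poly(D)}2^{-K}$, which is below $e^{-D}$ for a suitable $K=\poly(D)$.
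\end{proof}

\section{SDP formulation and convergence rate}

Given a polynomial $q_\ell$ that is positive on $\R^n$, we consider
\begin{equation}\label{eq:hierarchy}
\begin{array}{rcll}
v_\ell^\star(x_0):=&\sup\limits_{v\in q_\ell^{-1}\R_{2\ell}[x]}&v(x_0)&\\[2mm]
&\text{s.t.}&-q_\ell^3\,\cL v\in\cQ_\ell(\vp_i)&\text{for all }i,\\[1mm]
&&q_\ell\,(g-v)\in\cQ_\ell(\vh_j)&\text{for all }j.
\end{array}
\end{equation}

\begin{rem}
Both $q_\ell^3\cL v$ and $q_\ell(g-v)$ are polynomials that depend affinely on the numerator of $v$. So \eqref{eq:hierarchy} is an SDP. For $q_\ell=1$ it is the hierarchy of \cite{hjv}. The choice of $q_\ell$ affects neither the number nor the sizes of the semidefinite blocks.
\end{rem}

\begin{thm}\label{thm:main}
For every $n\geq2$ there is $\gamma>0$ with the following property. Let $\bX\subset\R^n$ be described as in Assumption~\ref{asm}.3. Then there are polynomials $q_\ell\in\R_\ell[x]$, $q_\ell\geq1$, depending only on $\ell$ and on these descriptions, such that for all $\mathbf f,\mathrm G,g$ satisfying Assumptions~\ref{asm}.1 and~\ref{asm}.2 and every interior point $x_0$ of $\bX$,
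\[
0\leq v^\star(x_0)-v^\star_\ell(x_0)\leq\exp(-\ell^\gamma)\quad\text{for all sufficiently large }\ell .
\]
\end{thm}

As in \cite{stl,st}, we approximate a strict subsolution and then apply a Positivstellensatz. The subsolution is built from two functions. The first replaces the boundary condition by a large potential outside $\bX$. The second is a correction near those boundary points at which the complement of $\bX$ is too thin for the potential to act. For a large integer $D$, let
\begin{equation}\label{eq:scales}
\eps:=e^{-D},\qquad r:=e^{-D^2},\qquad d:=e^{-D^3},\qquad V:=d^{-2}(1-\varphi_{\bX,d}),
\end{equation}
with $\varphi$ from Lemma~\ref{lem:cutoff}. Then $0\leq V\leq d^3$ on $\bX$, and $V\geq d^{-2}/2$ at the points of $2\bB$ whose distance to $\bX$ is at least $2d$. The following estimate is proved in the Appendix.

\begin{lem}\label{lem:boundary}
There is a compact semialgebraic set $Y\subset\partial\bX$ of dimension at most $n-3$ (empty if $n=2$), depending only on $\bX$, with the following property. Under Assumption~\ref{asm}, let $U$ be admissible and let $w$ solve
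\[
(\cL+V)w=-\cL g\ \text{ in }U,\qquad w=0\ \text{ on }\partial U.
\]
Then $|w|\leq C$ on $U$. For large $D$, we have $|w(x)|\leq\eps$ at every $x\in\partial\bX$ with $\dist(x,Y)\geq r$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Feasible points of \eqref{eq:hierarchy} are subsolutions, so the lower bound follows from \eqref{eq:gap}. For the upper bound, fix an admissible set $U$ and let $D$ be large.

\emph{Step 1: a strict subsolution.} Let $w$ be as in Lemma~\ref{lem:boundary}. Put $F:=r^{-2}\varphi_{Y,2r}$, or $F:=0$ if $Y$ is empty. By (S3), $\int_{2\bB}F\leq Cr$. Let $\zeta$ solve
\[
\cL\zeta=F+\eps\ \text{ in }U,\qquad\zeta=0\ \text{ on }\partial U .
\]
For $n\geq3$, the Green function of $U$ is at most $C\|x-y\|_2^{2-n}$. It is at least $c\|x-y\|_2^{2-n}$ for $x\in\bX$ and $\|x-y\|_2\leq c$, see \cite{stampacchia}. Hence, and trivially also for $n=2$,
\begin{equation}\label{eq:zeta}
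\zeta(x)\asymp\eps+\int_{2\bB}\|x-y\|_2^{2-n}F(y)\,dy\quad\text{for }x\in\bX .
\end{equation}
It follows that $\zeta\geq c$ at the points of $\bX$ within $r$ of $Y$. It also follows that $\zeta(x_0)\leq C\eps$, since $F\leq Cr^3$ in a fixed neighborhood of $x_0$. By Lemma~\ref{lem:boundary}, there is a constant $C_1\geq1$ with $|w|\leq C_1\zeta/2$ on $\partial\bX$.

Set $u^\pm:=g+w\pm C_1\zeta$. Then
\[
\cL u^\pm=-Vw\pm C_1(F+\eps),\qquad\text{with }|Vw|\leq Cd^3\text{ on }\bX .
\]
So $u^-$ satisfies \eqref{eq:sub}, and $u^+$ satisfies the reverse inequalities. By \eqref{eq:gap},
\begin{equation}\label{eq:cost}
v^\star(x_0)-u^-(x_0)\leq u^+(x_0)-u^-(x_0)\leq C\eps .
\end{equation}

\emph{Step 2: rational approximation.} Let $\zeta_0$ be defined like $\zeta$, but for the negative Laplacian on $B(0,\frac32)$. It depends only on $\bX$ and $D$. By \eqref{eq:zeta}, $\zeta\asymp\zeta_0\geq c\eps$ on $\bX$.

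The functions $V$ and $F$ have a common denominator $P_0\in\Sigma[x]$, $P_0\geq1$. This polynomial and both numerators have complexity $\poly(D)$. Apply Theorem~\ref{thm:approx} with $P_1=P_0V$, and with $D$ replaced by a suitable $\poly(D)$. We obtain $q$, depending only on $\bX$ and $D$, and polynomials $P_w,P_\zeta,P_{\zeta_0}$. After division by $q$, they approximate $w,\zeta,\zeta_0$ within $\eps^2$ on $\bX$, together with two derivatives. Our candidate is
\[
v:=g+(P_w-C_1P_\zeta)/q .
\]
By \eqref{eq:cost}, $v^\star(x_0)-v(x_0)\leq C\eps$. By Step 1,
\begin{equation}\label{eq:slack}
-\cL v\asymp F+\eps\ \text{ on }\bX,\qquad g-v\asymp P_{\zeta_0}/q\ \text{ on }\partial\bX .
\end{equation}

\emph{Step 3: certificates.} The right-hand sides in \eqref{eq:slack} do not depend on $\mathbf f,\mathrm G,g$ or $x_0$. Neither do the polynomials
\[
\hat f_1:=P_0q^3(F+\eps)/\eps,\qquad\hat f_2:=P_{\zeta_0}/\eps^2,
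\]
which are at least $1$ on $\bX$. For a suitable constant $C_2$, the polynomials
\[
f_1:=-C_2P_0q^3\,\cL v/\eps,\qquad f_2:=C_2\,q\,(g-v)/\eps^2
\]
satisfy $\hat f_1\leq f_1\leq D\hat f_1$ on $\bX$ and $\hat f_2\leq f_2\leq D\hat f_2$ on $\partial\bX$. All four polynomials have complexity $\poly(D)$.

Apply Theorem~\ref{thm:psatz}, with $D$ replaced by this bound, to $\hat f_1$ and each $\vp_i$, and to $\hat f_2$ and each $\vh_j$. Let $m\in\Sigma[x]$ be the product of the resulting multipliers, and put $\tilde q_D:=P_0\,m\,q$. This polynomial depends only on $D$ and the descriptions of $\bX$ and $\partial\bX$. The function $\tilde q_Dv$ is a polynomial, and
\[
-\tilde q_D^{\,3}\,\cL v=\frac{\eps}{C_2}(P_0m)^2\,mf_1\in\cQ(\vp_i),\qquad\tilde q_D(g-v)=\frac{\eps^2}{C_2}P_0\,mf_2\in\cQ(\vh_j).
\]
There is $k=k(n)$ such that, for large $D$, the degrees of $\tilde q_D$, of $\tilde q_Dv$ and of all terms in these certificates are at most $D^k$.

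Finally, set $q_\ell:=\tilde q_D$ with $D=\lfloor\ell^{1/k}\rfloor$. For the finitely many $\ell$ at which this is not a well-defined element of $\R_\ell[x]$, set $q_\ell:=1$. For large $\ell$, the function $v$ is feasible for \eqref{eq:hierarchy} and the error is at most $Ce^{-D}$. The theorem follows with $\gamma=1/(2k)$.
\end{proof}

\begin{rem}
The same denominators serve for $-g$, which gives upper bounds with the same rate. For fixed data, $v^\star(x_0)$ is thus enclosed in an interval of length $\delta$ by two SDPs of size polynomial in $\log(1/\delta)$.
\end{rem}

\begin{rem}
The exponent $\gamma$ produced by the proof is extremely small, because Proposition~\ref{prop:field} takes $n4^n$ successive discriminants. The level from which the estimate holds depends on all the data. The theorem concerns degrees and SDP sizes only, and makes no claim about numerical conditioning or the cost of computing $q_\ell$.
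\end{rem}

\section{Conclusion}

The super-polynomial convergence found by Schlosser and Tacchi on the ball does not depend on the geometry of the ball, or on smoothness up to the boundary, provided that one denominator is allowed. For non-degenerate polynomial diffusions, every compact semialgebraic set has denominators for which the hierarchy converges at a stretched-exponential rate. The square shows that the denominators cannot be omitted in general.

One mechanism identified in \cite{st} remains central: the optimal solution satisfies the constraints with equality. Here this lets us prescribe the slack of a nearly optimal subsolution in advance, as in \eqref{eq:slack}, so that a single denominator works for all diffusions and payoffs.

It remains open what the best exponent $\gamma$ is, and whether simple denominators built directly from the constraints suffice when these meet transversally. Degenerate diffusions are also open, since our analytic continuation relies on coercivity.

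\section*{Appendix}

We prove Lemma~\ref{lem:boundary}. Let $O:=\R^n\setminus\bX$.

\emph{Construction of $Y$.} Choose a non-empty compact semialgebraic set $S\subset\partial\bX$, of dimension at most $n-2$, such that $\partial\bX$ is a $C^1$ hypersurface near each of its other points. Consider the finitely many maps $\Pi:\R^n\to\R^{n-1}$ given by
\[
\Pi(y)=(y_1,\dots,y_{n-1})\qquad\text{or}\qquad\Pi(y)=(\pi(y),\dist(y,S)),
\]
where $\pi$ is a projection onto $n-2$ coordinates. They are semialgebraic and $2$-Lipschitz. Let $c_n>0$ be small in terms of $n$. For $x\in\partial\bX$, let $\varrho(x)$ be the largest number in $[0,1]$ such that, for every $0<s<\varrho(x)$, one of the sets $\Pi(O\cap B(x,s))$ contains a ball of radius $c_ns$. The function $\varrho$ is semialgebraic. Near a point of $\partial\bX\setminus S$, one side of the hypersurface lies in $O$. So $\varrho$ is locally bounded away from zero on $\partial\bX\setminus S$.

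We claim that the zeros of $\varrho$ in $S$ form a set of dimension at most $n-3$. Otherwise there is a small open ball $B$ such that $S\cap B$ is a manifold of dimension $n-2$ on which $\varrho=0$. After shrinking $B$, we may assume that near $B$ the set $S$ is a graph over some $\pi$, with slope bounded in terms of $n$. For $\Pi=(\pi,\dist(\cdot,S))$, we then have
\begin{equation}\label{eq:graph}
\|y-x\|_2\leq C_n\|\Pi(y)-\Pi(x)\|_2\quad\text{for }x\in S\cap B,\ y\in B .
\end{equation}
The set $T:=\Pi(O\cap B)$ lies in the half-space $\R^{n-2}\times(0,\infty)$, and its closure contains $\pi(S\cap B)\times\{0\}$. The part $\Gamma$ of $\partial T$ inside this half-space has dimension at most $n-2$, so $\overline\Gamma\setminus\Gamma$ has dimension at most $n-3$. Hence $\Pi(x)\notin\overline\Gamma$ for some $x\in S\cap B$. A small open half-ball around $\Pi(x)$ is connected, meets $T$ and misses $\partial T$, so it lies in $T$. By \eqref{eq:graph}, $\varrho(x)>0$. This contradiction proves the claim.

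Let $Y$ be the closure of the set of points at which $\varrho|_S$ vanishes or is discontinuous. It has dimension at most $n-3$. By compactness and (S2), there is $k\geq1$ such that, for small $t$ and $x\in\partial\bX$,
\[
\varrho(x)\geq t^k\quad\text{if }\dist(x,S)\geq t,\quad\text{or if }x\in S\text{ and }\dist(x,Y)\geq t .
\]

\emph{Many good scales.} Let $x\in\partial\bX$ with $\dist(x,Y)\geq r$. If $\dist(x,S)\leq r^{2k+1}$, let $x'$ be a nearest point of $S$ and $s_1:=r^{2k}$. Otherwise let $x':=x$ and $s_1:=r^{k(2k+1)}$. In both cases, $\varrho(x')\geq s_1$ and $\|x-x'\|_2\leq rs_1$.

Fix $s$ with $rs_1\leq s<s_1$. Choose $\Pi$ such that $\Pi(O\cap B(x',s))$ contains a ball $B'$ of radius $c_ns$. Put
\[
E:=\{y\in\overline{B(x',2s)}:\dist(y,\bX)\geq3d\}.
\]
By compactness and (S2), every point of $O$ lies within $d^c$ of the set $\{\dist(\cdot,\bX)\geq3d\}$. By \eqref{eq:scales}, $d^c/s\to0$ as $D\to\infty$, uniformly in $x$ and $s$. So every point of $B'\setminus\Pi(E)$ lies within $2d^c$ of the boundary of $\Pi(E)$. These boundaries form a semialgebraic family of sets of dimension at most $n-2$. By (S3), $B'\setminus\Pi(E)$ has volume at most $Cd^cs^{n-2}$. Hence $\Pi(E)$ has volume at least $cs^{n-1}$.

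Lift the Lebesgue measure on $\Pi(E)$ to $E$ by a semialgebraic section of $\Pi$. The lifted measure has mass at least $cs^{n-1}$. Since $\Pi$ is Lipschitz, it gives mass at most $Ct^{n-1}$ to every ball of radius $t$. By the Green function estimates \cite{stampacchia}, rescaled to $B(x',4s)$, its Green potential in this ball is at most $Cs$ everywhere and at least $cs$ on $\overline{B(x',s)}$. The potential is $\cL$-harmonic off $E$ and vanishes on $\partial B(x',4s)$. By optional stopping, the diffusion started in $\overline{B(x',s)}$ hits $E$ before leaving $B(x',4s)$ with probability at least $c$.

\emph{The estimate for $w$.} Kill the diffusion at rate $V$, and also on $\partial U$. By the Feynman--Kac formula, $|w|$ is at most $C$ times the expected lifetime. In particular $|w|\leq C$.

From a point of $E$, the diffusion stays within distance $d$ for a time $d^2$ with probability at least $c$, and $V\geq d^{-2}/2$ there. So the diffusion started in $\overline{B(x',s)}$ is killed before leaving $B(x',4s)$ with probability at least $c$.

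There are at least $D^2/2$ scales $s=4^{-j}s_1$ in $[rs_1,s_1)$. By the strong Markov property, the diffusion started at $x$ leaves $B(x',s_1)$ alive with probability at most $(1-c)^{D^2/2}$. The expected exit time from this ball is at most $Cs_1^2\leq Cr^2$. Therefore
\[
|w(x)|\leq C\big(r^2+(1-c)^{D^2/2}\big)\leq\eps
\]
for large $D$. \qed

\end{document}
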